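# A One-Pass Proof of the Model Reuse Bound in Feature Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When new features arrive, a classifier trained on the old ones can be reused. Xu, Tang, Zhang and Hou (IJCAI 2025) quantified the benefit by a generalization bound. Written out in full, the standard proof of such a bound needs three separate arguments: bounded differences, symmetrization and contraction. We replace them by one supermartingale, whose defining inequality follows from comparing a maximizer with an independent copy of itself. The proof is self-contained, covers nonconvex Lipschitz losses, and gives a slightly smaller complexity term. The data adaption bound and the comparison of the two strategies follow. We also show by examples that the usual normalization of the loss, which the source leaves unstated, cannot be dropped, and that its separate bound for data reconstruction needs a correction, which we prove.

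## 1 Introduction

Generalization bounds explain why restricting a model can make it more reliable. In feature incremental learning, the restriction comes from the past. A linear classifier is first trained on the old features. After new features appear, the old coefficients are kept near their earlier values.

Xu *et al.* [2025] analyze this strategy, *model reuse*, alongside three others. We take their Theorem 2, the bound for model reuse, as their main theorem: it contains their Theorem 1 and underlies their comparison of strategies. Their text builds on the Rademacher risk bound [Bartlett and Mendelson, 2002] and the contraction inequality [Ledoux and Talagrand, 1991]. The details are in a supplementary file that we have not seen.

The simplest complete route known to us is the textbook one [Mohri *et al.*, 2018; Bach, 2024], which passes over the sample three times. A martingale shows that the uniform deviation concentrates [McDiarmid, 1989]. A second sample and random swaps bound its mean by the Rademacher complexity of the loss class. An induction then removes the loss [Meir and Zhang, 2003]. This suggests two questions. 1) Is one pass enough? 2) Which assumptions does the bound need?

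Our answer borrows several ideas. Evaluating a data-dependent hypothesis on an independent point is the basic identity of stability analysis [Bousquet and Elisseeff, 2002]. Ordering two hypotheses to remove an absolute value comes from the contraction proof of Meir and Zhang [2003], the closest earlier argument; see also [Maurer, 2016]. Potentials that replace future data by random signs are used in online prediction [Cesa-Bianchi and Shamir, 2011; Rakhlin *et al.*, 2012; Rakhlin and Sridharan, 2015]. The exponential estimate is that of Hoeffding [1963] and Azuma [1967]. Centering at a pre-trained model is standard in hypothesis transfer [Kuzborskij and Orabona, 2017]. Our contributions are as follows.

- We combine these ideas into a one-pass proof of the model reuse bound. It has no symmetrization step, never uses the Rademacher complexity of the loss class, and quotes no result from learning theory.
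- We obtain a slightly sharper bound, which favors model reuse over a wider range of parameters.
- We make the dependence on the scale of the loss explicit, and we correct the data reconstruction bound.

## 2 Models

### 2.1 Notations

A current example is $z=(\mathbf x,y)$, where $\mathbf x\in\mathbb R^{d_1+d_2}$, $\|\mathbf x\|\le\Lambda$ and $y\in\{-1,+1\}$. The current sample $z_1,\dots,z_n$, with $n=n_2$, is drawn i.i.d. from $\mathcal D_c$. The previous stage has $n_1$ examples, in which only the first $d_1$ features are observed.

We identify a linear classifier with its coefficient vector $\mathbf w=(\mathbf w^1,\mathbf w^2)$, split into old and new coordinates. The loss $\ell(\cdot,y)$ is $L$-Lipschitz, and we write

$$
\ell_{\mathbf w}(z)=\ell(\mathbf w^\top\mathbf x,y),\qquad R(\mathbf w)=\mathbb E\,\ell_{\mathbf w}(z),\qquad \hat R(\mathbf w)=\frac1n\sum_{i=1}^n\ell_{\mathbf w}(z_i).
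$$

For the class $W$ under consideration, $b>0$ denotes any number such that

$$
|\ell_{\mathbf w}(z)-\ell_{\mathbf w}(z')|\le b\qquad\text{for all }\mathbf w\in W\text{ and all }z,z'. \tag{1}
$$

This excludes no Lipschitz loss: if $\|\mathbf w\|\le M$ on $W$, any $b\ge 2L\Lambda M+|\ell(0,1)-\ell(0,-1)|$ will do.

The bounds printed in [Xu *et al.*, 2025] are the case $b=1$. Their Lemma 1 is the standard risk bound for losses in $[0,1]$, although they do not state this range. Section 4.1 shows that their main theorem needs such a normalization.

### 2.2 Formulations

**Data adaption** uses only the current sample, with the class

$$W_2=\{\mathbf w:\|\mathbf w\|\le M_2\}.$$

**Model reuse** starts from a pre-trained $\mathbf w_0\in\mathbb R^{d_1}$ of norm $M_0$, with the class

$$W_3=\{\mathbf w:\|\mathbf w\|\le M_3,\ \|\mathbf w^1-\mathbf w_0\|\le\varepsilon\}.$$

**Data reconstruction** fills in the missing features of the previous sample and uses a bounded class $W_4$.

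Each class is nonempty and fixed before the current sample is drawn. If $\mathbf w_0$ is trained on an independent previous sample, we condition on that sample. The source states no separate theorem for its remaining strategy, feature tailoring.

## 3 Generalization Ability Analysis

We give two definitions and then the results. Complete proofs are in the supplementary material below. Throughout, $0<\delta<1$.

**Definition 1 (Rademacher Complexity).** Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. Set

$$\mathfrak R_n(W)=\frac1n\,\mathbb E\sup_{\mathbf w\in W}\sum_{i=1}^n\sigma_i\,\mathbf w^\top\mathbf x_i .$$

**Definition 2 (Empirical Discrepancy).** Let $\hat R_\alpha$ be the empirical risk on the reconstructed previous sample with weights $\alpha$. Following [Xu *et al.*, 2025], set

$$\mathrm{disc}=\sup_{\mathbf w\in W_4}|\hat R_\alpha(\mathbf w)-\hat R(\mathbf w)|.$$

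**Theorem 1 (Data Adaption).** *With probability at least $1-\delta$, every $\mathbf w\in W_2$ satisfies*

$$R(\mathbf w)\le\hat R(\mathbf w)+\frac{2L\Lambda M_2}{\sqrt n}+b\sqrt{\frac{\log(1/\delta)}{2n}}.$$

**Theorem 2 (Model Reuse).** *Let $r=\sqrt{M_3^2-M_0^2+2M_0\varepsilon}$. With probability at least $1-\delta$, every $\mathbf w\in W_3$ satisfies*

$$R(\mathbf w)\le\hat R(\mathbf w)+\frac{2L\Lambda r}{\sqrt n}+b\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{2}$$

*In particular, (2) holds with $r$ replaced by the constant of Xu et al.,*

$$\bar r=\varepsilon+\sqrt{M_3^2-(M_0-\varepsilon)^2},$$

*whenever that constant is real.*

For a common $b$, the two bounds differ only in their radii. The first assertion below is Corollary 1 of the source. The second shows what the smaller radius adds.

**Corollary 1.** *Let $M_0>0$ and $M_3=\rho M_0\le M_2$ with $\rho>1$. Put*

$$\Delta=\tfrac12\Big(\rho+1-\sqrt{(\rho+1)^2-2}\Big)M_0 .$$

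*If $\varepsilon\le\Delta$, then $\bar r\le M_2$. Under the weaker condition $\varepsilon\le M_0/2$, we still have $r\le M_2$.*

The proof of Theorem 2 starts from the sum of the terms $2L\sigma_i\mathbf w^\top\mathbf x_i$, whose maximum over a ball is explicit. It replaces these terms, one at a time, by the deviations $R(\mathbf w)-\ell_{\mathbf w}(z_i)$. No replacement increases the expected maximum, and each new example moves the maximum within an interval of length $b$. One supermartingale therefore controls both the mean and the tail.

Table 1 compares the two routes when both are written out in full. Our one-point inequality, Lemma 1, is about as long as the inductive step of the contraction proof alone.

| Ingredient | Textbook route | This proof |
|---|---|---|
| Martingale argument with Hoeffding's estimate | needed | needed |
| Second moment of $\sum_i\sigma_i\mathbf x_i$ | needed | needed |
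| One-point Lipschitz comparison | needed | needed |
| Second sample, Jensen step and random swaps | needed | not used |
| Rademacher complexity of the loss class | needed | not used |
| Separate induction to remove the loss | needed | not used |

Table 1: Ingredients of the two proofs.

We turn finally to data reconstruction. Theorem 3 of the source has $n_1+n_2$ in place of $n_2$ in the last two terms below. That version is false (Section 4.2), and we prove the following one instead.

**Theorem 3 (Data Reconstruction).** *With probability at least $1-\delta$, for all $\mathbf w\in W_4$, all reconstructions, all weights $\alpha$ and all $\lambda\in[0,1]$,*

$$R(\mathbf w)\le\lambda\hat R_\alpha(\mathbf w)+(1-\lambda)\hat R(\mathbf w)+\lambda\,\mathrm{disc}+2L\,\mathfrak R_{n_2}(W_4)+b\sqrt{\frac{\log(1/\delta)}{2n_2}}.$$

## 4 Verification by Examples

Two exact examples justify our two departures from the printed statements. In both, $d_1=d_2=1$ and $L=1$.

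### 4.1 Impact of the Loss Scale

Take the hinge loss, $\mathbf x=(1,0)$ and a uniform label. Fix $\varepsilon\ge0$, an odd $n$ and $\delta<1/2$. Let $\mathbf w_0=M_0=M_3=M$, with $M$ large.

The classifier $(M,0)\in W_3$ has loss $0$ on positive labels and $1+M$ on negative labels. With probability $1/2$, most labels are positive, and then $R-\hat R\ge(1+M)/(2n)$. On the other hand, $\bar r=\varepsilon+\sqrt{2M\varepsilon-\varepsilon^2}=O(\sqrt M)$. So the bound without the factor $b$ fails for large $M$.

### 4.2 Impact of the Reconstructed Sample

In both stages let $\mathbf x=(y,s)$, where $y$ and $s$ are independent uniform signs. Reconstruct the missing feature by copying the old one. Take uniform weights, the unit ball for $W_4$, and the ramp loss $\ell(t,y)=\min\{1,\max\{0,1-yt\}\}$, so that $b=1$.

With probability $2^{-n_2}$, every current example has $s=y$. Then $y\mathbf x=(1,1)$ throughout both samples, so $\mathrm{disc}=0$. The classifier $(0,1)$ has zero empirical risk on both samples, but its true risk is $1/2$.

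By the computation in (5) below, any $N=n_1+n_2$ points of norm $\sqrt2$ give Rademacher complexity at most $\sqrt{2/N}$. On the event above, the printed bound would therefore give

$$\frac12\le2\sqrt{\frac2N}+\sqrt{\frac{\log(1/\delta)}{2N}} .$$

For fixed $n_2$ and $\delta<2^{-n_2}$, this is false once $n_1$ is large.

## 5 Conclusion

The model reuse bound follows from one comparison between a maximizer and its independent copy, applied along one supermartingale. The argument recovers the published bound with a radius that is never larger, and it covers every Lipschitz loss once the scale of the loss is recorded. It also yields the data adaption bound and a corrected bound for data reconstruction.

## References

[Azuma, 1967] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.

[Bach, 2024] F. Bach. *Learning Theory from First Principles*. MIT Press, 2024.

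[Bartlett and Mendelson, 2002] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482, 2002.

[Bousquet and Elisseeff, 2002] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.

[Cesa-Bianchi and Shamir, 2011] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. In *NIPS*, 2011.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[Kuzborskij and Orabona, 2017] I. Kuzborskij and F. Orabona. Fast rates by transferring from auxiliary hypotheses. *Mach. Learn.*, 106:171–195, 2017.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

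[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[Meir and Zhang, 2003] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4:839–860, 2003.

[Mohri *et al.*, 2018] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

[Rakhlin and Sridharan, 2015] A. Rakhlin and K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. arXiv:1503.01212, 2015.

[Rakhlin *et al.*, 2012] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

[Xu *et al.*, 2025] C. Xu, X. Tang, L. Zhang, and C. Hou. On the generalization of feature incremental learning. In *IJCAI*, pages 6705–6713, 2025.

## Supplementary Material

### A Proof of Theorem 2

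**Lemma 1.** *Let $W$ be finite and let $A:W\to\mathbb R$ be arbitrary. For $z=(\mathbf x,y)\sim\mathcal D_c$ and an independent uniform sign $\sigma$,*

$$\mathbb E\max_{\mathbf w\in W}\big\{A(\mathbf w)+R(\mathbf w)-\ell_{\mathbf w}(z)\big\}\le\mathbb E\max_{\mathbf w\in W}\big\{A(\mathbf w)+2L\sigma\,\mathbf w^\top\mathbf x\big\}.$$

*Proof.* Let $\mathbf u=\mathbf u(z)$ attain the maximum on the left, with ties broken in a fixed order. Let $\mathbf v$ have the law of $\mathbf u$ and be independent of $z$. Then $\mathbb EA(\mathbf u)=\mathbb EA(\mathbf v)$ and $\mathbb ER(\mathbf u)=\mathbb ER(\mathbf v)=\mathbb E\,\ell_{\mathbf v}(z)$. So the left side equals

$$\mathbb E\Big[\tfrac12A(\mathbf u)+\tfrac12A(\mathbf v)+\ell_{\mathbf v}(z)-\ell_{\mathbf u}(z)\Big].$$

Rename $\mathbf u,\mathbf v$ as $\mathbf w_+,\mathbf w_-$, in the order that makes $\mathbf w_+^\top\mathbf x\ge\mathbf w_-^\top\mathbf x$. The difference of the losses is at most $L(\mathbf w_+-\mathbf w_-)^\top\mathbf x$, so the integrand is at most

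$$\tfrac12\big(A(\mathbf w_+)+2L\,\mathbf w_+^\top\mathbf x\big)+\tfrac12\big(A(\mathbf w_-)-2L\,\mathbf w_-^\top\mathbf x\big).$$

Bound each bracket by its maximum over $W$ and take expectations. ∎

**Step 1: The supermartingale.** We show that for every bounded class $W$ satisfying (1) and every $t>0$,

$$\Pr\Big[\sup_{\mathbf w\in W}\big(R(\mathbf w)-\hat R(\mathbf w)\big)>2L\,\mathfrak R_n(W)+t\Big]\le e^{-2nt^2/b^2}. \tag{3}$$

We may assume that $W$ is finite. Indeed, $R-\hat R$ is continuous in $\mathbf w$, so its supremum is the increasing limit of its maxima over finite sets exhausting a countable dense subset of $W$. Each of these sets has complexity at most $\mathfrak R_n(W)$.

For $0\le k\le n$, define

$$H_k=\max_{\mathbf w\in W}\Big\{\sum_{i\le k}\big(R(\mathbf w)-\ell_{\mathbf w}(z_i)\big)+2L\sum_{i>k}\sigma_i\,\mathbf w^\top\mathbf x_i\Big\},\qquad U_k=\mathbb E[H_k\mid z_1,\dots,z_k].$$

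Then $U_0=2Ln\,\mathfrak R_n(W)$ and $U_n=n\max_W(R-\hat R)$.

The expressions defining $H_k$ and $H_{k-1}$ differ only in their $k$th summand. Fix all pairs $(z_i,\sigma_i)$ with $i\ne k$, and let $A(\mathbf w)$ be the sum of the other $n-1$ summands. By Lemma 1, the mean of $H_k$ over $(z_k,\sigma_k)$ is at most that of $H_{k-1}$. By (1), changing $z_k$ changes $H_k$ by at most $b$.

Average these two facts over the pairs with $i>k$. We find that, given $z_1,\dots,z_{k-1}$, the increment $D_k=U_k-U_{k-1}$ has mean at most $0$ and lies in an interval of length $b$. Hence, for $\theta\ge0$,

$$\psi(\theta):=\log\mathbb E\big[e^{\theta D_k}\mid z_1,\dots,z_{k-1}\big]\le\theta^2b^2/8. \tag{4}$$

To check (4), note that $\psi(0)=0$ and $\psi'(0)\le0$. Also, $\psi''(\theta)$ is the variance of $D_k$ under its conditional law reweighted by $e^{\theta D_k}$. This is at most $b^2/4$, since $D_k$ stays within $b/2$ of the midpoint of its interval.

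Applying (4) for $k=n,\dots,1$ and then Markov's inequality gives

$$\Pr[U_n-U_0>nt]\le e^{-\theta nt+n\theta^2b^2/8}.$$

The choice $\theta=4t/b^2$ proves (3).

**Step 2: The starting value.** Put $\mathbf c=(\mathbf w_0,\mathbf 0)$. Every $\mathbf w\in W_3$ satisfies

$$\|\mathbf w-\mathbf c\|^2=\|\mathbf w\|^2-M_0^2-2\,\mathbf w_0^\top(\mathbf w^1-\mathbf w_0)\le M_3^2-M_0^2+2M_0\varepsilon=r^2 .$$

For any fixed sample, the vector $\boldsymbol\xi=\sum_i\sigma_i\mathbf x_i$ has mean zero and $\mathbb E\|\boldsymbol\xi\|^2=\sum_i\|\mathbf x_i\|^2\le n\Lambda^2$. Therefore

$$n\,\mathfrak R_n(W_3)=\mathbb E\sup_{\mathbf w\in W_3}(\mathbf w-\mathbf c)^\top\boldsymbol\xi\le r\,\mathbb E\|\boldsymbol\xi\|\le r\Lambda\sqrt n. \tag{5}$$

Now (3) with $t=b\sqrt{\log(1/\delta)/(2n)}$ gives (2). Finally, $r^2=\varepsilon^2+\big(M_3^2-(M_0-\varepsilon)^2\big)$, so $r\le\bar r$ whenever $\bar r$ is real. ∎

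### B Proofs of the Remaining Statements

**Proof of Theorem 1.** In Theorem 2, take $\mathbf w_0=\mathbf 0$ and $\varepsilon=M_3=M_2$. Then $W_3=W_2$ and $r=M_2$. ∎

**Proof of Corollary 1.** First,

$$\Delta=\frac{M_0}{\rho+1+\sqrt{(\rho+1)^2-2}}<\frac{M_0}2 .$$

For $\varepsilon\le\Delta$, the constant $\bar r$ is therefore real and $M_3-\varepsilon>0$. Squaring shows that $\bar r\le M_3$ is equivalent to

$$2\varepsilon^2-2(\rho+1)M_0\,\varepsilon+M_0^2\ge0 .$$

This holds because $\Delta$ is the smaller root of the quadratic. Hence $\bar r\le M_3\le M_2$. For the second assertion, $\varepsilon\le M_0/2$ gives $r^2=M_3^2-M_0(M_0-2\varepsilon)\le M_2^2$. ∎

**Proof of Theorem 3.** By Definition 2, for every $\mathbf w\in W_4$ and every choice of reconstruction, weights and $\lambda$,

$$\hat R(\mathbf w)\le\lambda\hat R_\alpha(\mathbf w)+(1-\lambda)\hat R(\mathbf w)+\lambda\,\mathrm{disc}.$$

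Combine this with (3) for $W=W_4$ and $t=b\sqrt{\log(1/\delta)/(2n_2)}$. ∎
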